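# On the Optimal Speedup of Hierarchical Federated Learning with Individualized Cluster Periods on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical federated learning (HFL) with three-sided learning rates, as proposed by Jiang and Zhu, lets each cluster choose its own aggregation period. We determine how much this freedom can reduce the optimization error on $L$-smooth convex quadratics, for constant positive learning rates with worker rate at most $2/L$. After $T$ master rounds of $G$ local steps, a common period gives a worst-case squared gradient norm of order $L\Delta/(GT)$ at best, where $\Delta$ is the initial gap. Unequal periods do better by an unbounded factor, even on identical data. In our construction every cluster is unstable on its own, yet their weighted average converges. With $m$ workers, at most $R$ cluster rounds per master round and cluster-master divergence $\epsilon$, the best factor has order
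$$S=\min\Big\{R,\ \frac{\log m}{\log\log m},\ \log\Big(e+\frac{L\Delta}{GT\epsilon^2}\Big)\Big\}.$$
The lower bound covers all cluster sizes, periods and participation rules. The construction matches it with exact gradients and full participation, provided $G$ is divisible by every integer up to $S$ and $T\ge4\log G$. Stochastic gradients and partial participation cost an explicit additive term.

## 1 INTRODUCTION

In federated learning (FL) [McMahan et al., 2017], $m$ workers cooperate to solve
$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\frac1m\sum_{j=1}^mF_j(\mathbf x).\tag{1}$$
HFL places cluster servers between the workers and the master. Cluster $i$ aggregates every $I_i$ local steps, and the master aggregates every $G$ local steps.

Jiang and Zhu [2024] analyze an HFL algorithm that combines two features. Workers, clusters and master have separate learning rates $\eta,\eta_c,\eta_g$, and the periods $I_i$ may differ between clusters. Their bounds contain a vanishing term of order $\Delta/(\eta\eta_c\eta_gGT)$ under the condition $\eta\eta_c\eta_g\le1/(GL)$. Their experiments show large gains from raising $\eta_c$, and they recommend individual periods as a response to unequal data heterogeneity.

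We ask how far the vanishing term can be reduced when both features are used freely. The natural benchmark is $L\Delta/(GT)$, the error of $GT$ steps of gradient descent. Non-convex losses do not allow a better order [Carmon et al., 2020], so we study convex quadratics. There, adding workers to ordinary local SGD reduces the noise and leaves the optimization term unchanged [Woodworth et al., 2020].

We show that HFL with a common period also stays at the benchmark, while HFL with unequal periods can pass it. A large cluster rate makes each cluster overshoot in every cluster round. Clusters with odd and even numbers of rounds then finish on opposite sides of the minimizer. With suitable cluster sizes, their errors cancel at all curvatures simultaneously. Table 1 summarizes the results.

**Table 1: Optimization term in the bound on $\|\nabla f\|^2$ after tuning.**

| Analysis | Losses | Periods | Rate |
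|---|---|---|---|
| Jiang and Zhu [2024] | non-convex | individual | $\mathcal O(L\Delta/T)$ |
| Theorem 1¹ | convex quadratic | common | $\Theta(L\Delta/(GT))$ |
| Corollary 2¹ ² | convex quadratic | individual | $\Theta(L\Delta/(SGT))$ |

¹ Constant positive rates with $\eta\le2/L$, exact gradients and full participation.
² Cluster sizes are also tuned. The upper bound needs $1,\dots,\lfloor S\rfloor$ to divide $G$, and $T\ge4\log G$.

Our contributions, all for convex quadratics and $\eta\le2/L$, are the following.

1. With a common period, stability requires $\eta\eta_c\eta_gL\le8$, and this constant is sharp.
2. We construct a system of $M$ clusters that is stable with $\eta=1/L$, $\eta_g=1$ and $\eta_c$ proportional to $M$. Its convergence bound covers non-i.i.d. data, stochastic gradients and partial participation.
3. We prove a lower bound that matches the construction's optimization term. It shows that very unequal cluster sizes and exponential sensitivity to the cluster-master divergence are both necessary for a large speedup.
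4. We give a 25-worker example, checkable by hand, that exceeds the common-period limit.

## 2 RELATED WORKS

Wang et al. [2022] split the heterogeneity in HFL into a part within clusters and a part between clusters, and they analyze random grouping. Jiang and Zhu [2024] add partial participation and extend the two-sided rates of Yang et al. [2021] to three sides. Other HFL methods add momentum [Yang et al., 2023] or gradient correction [Fang et al., 2024]. We keep the update rule of Jiang and Zhu unchanged.

For standard FL, Charles and Konečný [2021] describe local methods on quadratics by matrix polynomials, as we do. Glasgow et al. [2022] and Patel et al. [2026] prove lower bounds for local SGD with a common period. Outer learning rates are studied by Khaled et al. [2025], and periodic extrapolation of gradient descent in arXiv:2612.21818. Wang et al. [2020] show that unequal local work biases the fixed point. The divergence part of our lower bound quantifies a bias of this kind.

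The closest idea we know comes from numerical integration. Extrapolation methods cross one interval with several step counts and combine the results, and the weights can be optimized for stability [Ellison and Fornberg, 2021]. Those weights may have either sign. Ours are cluster fractions and must be positive.

Our weights are suggested by the identity $\mathbb E(1-x)^K=e^{-\lambda x}$ for a Poisson variable $K$ of mean $\lambda$, which underlies uniformization [Jensen, 1953]. It does not apply directly, because a cluster with more rounds has shorter rounds. We handle this with a classical Lindelöf integral [Flajolet et al., 2010]. Our lower bound uses the three-circles theorem on ellipses, in the manner of Borwein et al. [1999].

## 3 HFL SETUP

The workers form clusters $\mathcal V_1,\dots,\mathcal V_M$. Cluster $i$ has size $m_i$, weight $p_i=m_i/m$ and average loss $f_i$. Its period $I_i$ divides $G$, and it performs $\omega_i=G/I_i$ cluster rounds per master round. A *configuration* is a choice of cluster sizes and periods.

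**Algorithm 1** (HFL with three-sided learning rates [Jiang and Zhu, 2024]). Master round $t$ proceeds as follows.

1. Each cluster sets $\bar{\mathbf x}_i^{t,0}=\bar{\mathbf x}^t$.
2. For $\tau=0,\dots,\omega_i-1$, cluster $i$ selects $n_i$ workers. Each takes $I_i$ SGD steps of size $\eta$ from $\bar{\mathbf x}_i^{t,\tau}$. If $\mathbf y$ is the average of their final models, then $\bar{\mathbf x}_i^{t,\tau+1}=\bar{\mathbf x}_i^{t,\tau}+\eta_c(\mathbf y-\bar{\mathbf x}_i^{t,\tau})$.
3. The master sets $\bar{\mathbf x}^{t+1}=\bar{\mathbf x}^t+\eta_g\sum_ip_i(\bar{\mathbf x}_i^{t,\omega_i}-\bar{\mathbf x}^t)$.

Under partial worker participation (PWP), selections are uniform and independent across clusters and rounds. We put $\alpha_i=1$ for sampling with replacement, where a worker drawn twice runs twice independently. We put $\alpha_i=(m_i-n_i)/(m_i-1)$ for sampling without replacement, and $\alpha_i=0$ for full worker participation (FWP).

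All learning rates are positive constants, and $T\ge1$. The letters $c,C$ denote positive absolute constants.

## 4 CONVERGENCE ANALYSIS

The first four assumptions are those of Jiang and Zhu [2024].

**Assumption 1** (Smoothness). Each $\nabla F_j$ is $L$-Lipschitz.

**Assumption 2** (Unbiased Gradients). Stochastic gradients use fresh independent samples and are unbiased.

**Assumption 3** (Bounded Variance). Their variance is at most $\sigma^2$.

**Assumption 4** (Bounded Divergences). At every point, $\|\nabla f_i-\nabla f\|\le\epsilon$, and $\|\nabla F_j-\nabla f_i\|\le\epsilon_i$ for $j\in\mathcal V_i$.

**Assumption 5** (Convex Quadratics). Each $F_j$ is a convex quadratic, and $f(\bar{\mathbf x}^0)-\inf f\le\Delta$.

A bounded affine map is constant, so all losses share one Hessian $A$ with spectrum in $[0,L]$. At curvature $a$, the multipliers of one cluster round, of $\omega_i$ cluster rounds and of one master round are
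$$\psi_i(a)=1-\eta_c\big(1-(1-\eta a)^{I_i}\big),\qquad \phi_i=\psi_i^{\omega_i},\qquad P=1-\eta_g\sum_ip_i(1-\phi_i).\tag{2}$$
We call the system *stable* if $|P|\le1$ on $[0,L]$.

For a given configuration and given rates, let $\mathcal E_T$ be the supremum of $\min_{0\le t\le T}\|\nabla f(\bar{\mathbf x}^t)\|^2$ over instances satisfying Assumptions 1–5 with $\sigma=0$ and all $\epsilon_i=0$. On these instances the choice of workers is irrelevant. A lower bound on $\mathcal E_T$ therefore applies to every participation rule and to all larger values of $\sigma,\epsilon_i$. By Lemma 1, $\mathcal E_T$ also equals the worst-case error under FWP with exact gradients and arbitrary $\epsilon_i$.

### 4.1 HFL WITH A COMMON PERIOD

**Theorem 1.** *Under Assumptions 1–5, suppose all periods equal $I$ and $\eta\le2/L$.*

*(a) Stability implies $\eta\eta_c\eta_gL\le8$. Equality is attainable when $I$ and $G/I$ are even.*

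*(b) We always have $\mathcal E_T\ge cL\Delta/(GT)$. The rates $\eta=1/L$, $\eta_c=\eta_g=1$ give $\mathcal E_T\le L\Delta/(GT)$.*

*Proof.* See Appendix C. ∎

**Remark 1.** With a common period, the two outer rates gain only a constant factor, however many workers there are. On the other hand, $\epsilon$ has no effect on the gradient recursion (3).

### 4.2 HFL WITH INDIVIDUALIZED PERIODS

Fix a sufficiently large absolute integer $\lambda$, and define
$$q_i=\frac{i\,\lambda^i}{(i+2)!},\qquad Z_M=\sum_{i=1}^Mq_i.$$
Let $M\ge6\lambda$ and $m\ge e^\lambda(M+2)!$, and let $G$ be a common multiple of $1,\dots,M$.

In the *Poisson configuration*, cluster $i$ has period $G/i$. Its size is $mq_i/Z_M$, rounded up or down so that the sizes sum to $m$. No cluster is empty, since $q_i\ge1/(M+2)!$ and $Z_M\le e^\lambda$.

**Theorem 2.** *Under Assumptions 1–5, use the Poisson configuration with*
$$\eta=\frac1L,\qquad \eta_c=\frac M{6\lambda},\qquad \eta_g=1.$$
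*The system is stable. With FWP or either sampling strategy,*
$$\mathbb E\|\nabla f(\bar{\mathbf x}^T)\|^2\le\frac{12\lambda L\Delta}{MGT}+4L\Delta\Big(\frac9{16}\Big)^T+Ce^M\Big(\epsilon^2+\max_i\frac{\sigma^2+\alpha_i\epsilon_i^2}{n_i}\Big).$$
*If $T\ge4\log G$, the first two terms are $\mathcal O(L\Delta/(MGT))$.*

*Proof.* See Appendix D. We regroup $P$ into alternating exponential series and write each series as a contour integral. On the imaginary axis, $\eta_c$ enters only through a factor of modulus one. The resulting error bound is therefore independent of $\eta_c$. Only the truncation to $M$ clusters limits the cluster rate. ∎

**Remark 2.** Once $\eta_c>2$, every cluster is unstable alone, because $|\phi_i(L)|=(\eta_c-1)^i$. Jiang and Zhu note that homogeneous clusters may be suboptimal when the $\epsilon_i$ differ. Theorems 1 and 2 show that a common period can lose an unbounded factor even when all workers hold the same loss.

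Random grouping makes the last term of Theorem 2 small for a large non-i.i.d. population.

**Corollary 1.** *Under Assumptions 1–3 and 5, suppose $\|\nabla F_j-\nabla f\|\le\tilde\epsilon$ for all $j$, and let $m$ be sufficiently large. Apply Theorem 2 with $M=\lfloor\log m/(8\log\log m)\rfloor$ and $G$ a common multiple of $1,\dots,M$. Assign workers to clusters uniformly at random, and let $n_i\ge\varrho m_i$ for some $\varrho\in(0,1]$. For $T\ge4\log G$,*
$$\mathbb E\|\nabla f(\bar{\mathbf x}^T)\|^2=\mathcal O\Big(\frac{L\Delta}{GT}\cdot\frac{\log\log m}{\log m}+\frac{\sigma^2+\tilde\epsilon^2}{\varrho\sqrt m}\Big).$$

**Remark 3.** The least common multiple of $1,\dots,M$ is $e^{\mathcal O(M)}=m^{o(1)}$. So there are admissible $G$ and $T$ for which the first term dominates at fixed noise, heterogeneity and sampling ratio.

### 4.3 LIMIT OF THE SPEEDUP

Put $\Lambda=\log\big(e+L\Delta/(GT\epsilon^2)\big)$, with $\Lambda=\infty$ if $\epsilon=0$.

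**Theorem 3.** *Take any configuration and any positive rates with $\eta\le2/L$. Let $R=\max_i\omega_i$, and let $p_*$ be the total weight of the cl, with $\omega_i=R$. Then*
$$\mathcal E_T\ge\frac{cL\Delta}{GT\,\min\{R,\ p_*^{-1/R},\ \Lambda\}}.$$
*One-dimensional instances suffice.*

*Proof.* See Appendix E. The polynomial $Q(z)=P(-Lz)-1$ has degree $G$, but its coefficients are nonnegative and it grows like a polynomial of degree $\mathcal O(R)$ at scale $R/G$. A small error forces $Q$ to be bounded on part of the negative axis. The three-circles theorem transfers this bound to the positive axis, where clusters cannot cancel. ∎

**Corollary 2** (Optimal Speedup). *Let $m\ge16$, $R\ge1$ and $S=\min\{R,\log m/\log\log m,\Lambda\}$. Suppose every positive integer up to $S$ divides $G$, and $T\ge4\log G$. Then*
$$\inf\mathcal E_T=\Theta\Big(\frac{L\Delta}{SGT}\Big)$$
*with absolute constants. The infimum is over configurations of $m$ workers with all $\omega_i\le R$, and over positive rates with $\eta\le2/L$. The lower bound needs neither condition on $G$ and $T$.*

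**Remark 4.** Suppose a system improves on $L\Delta/(GT)$ by a large factor $K$. By Theorem 3, some cluster must aggregate at least $cK$ times per master round. The clusters that aggregate most often must contain at most a fraction $(cK)^{-cK}$ of the workers. Finally, $\epsilon^2$ must be at most $Ce^{-cK}L\Delta/(GT)$. Thus the factorial imbalance and the exponential multiplier of $\epsilon^2$ in Theorem 2 cannot be avoided.

## 5 NUMERICAL EXAMPLE

Theorem 2 is asymptotic, but the limit of Theorem 1(a) can be exceeded by a small system. Take $G=12$ and three clusters with sizes $13,10,2$ and periods $12,6,4$. Use $\eta=2/L$, $\eta_c=5$ and $\eta_g=1$, so that $\eta\eta_c\eta_gL=10$. With $v=(1-\eta a)^2\in[0,1]$,
$$P=\frac{13(5v^6-4)+10(5v^3-4)^2+2(5v^2-4)^3}{25}=\frac{113v^6-120v^4-80v^3+96v^2-4}{5}.$$
At $v=0$ the cluster multipliers are $-4$, $16$ and $-64$, and their weighted average is $-0.8$. At $v=1$ we have $P=1$.

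The derivative in $v$ is $\frac65v\,b(v)$, where $b(v)=113v^4-80v^2-40v+32$. By Descartes' rule, $b$ has at most two positive roots. Sign changes place them in $[0.48,0.49]$ and $[0.85,0.86]$. On each interval $b$ is monotone and $|b|<1$, so $P$ varies by less than $0.012$. At $v=0.48$ and $v=0.86$, its values lie in $(0.85,0.86)$ and $(-0.77,-0.76)$, respectively. Hence $|P|\le1$, and the system is stable.

## 6 DISCUSSION

**Scope:** The results describe Algorithm 1. Chebyshev steps [Young, 1953] or momentum achieve order $L\Delta/(GT)^2$ on noiseless quadratics by changing the update rule. We have not computed $\lambda$ or run training experiments. We also do not claim that the noise term in Theorem 2 is optimal.

**Beyond Quadratics:** For identical $C^2$ losses and exact gradients, the Jacobian of a master round at a minimizer is $P(\nabla^2f)$. The contraction factors of Lemma 4 therefore bound the local linear rate at any minimizer with positive definite Hessian. A global speedup for general smooth convex losses remains open.

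**Other Parameters:** Our lower bound does not cover $\eta>2/L$, where local gradient descent itself diverges in the worst case. It need not be tight when $G$ has few small divisors.

## 7 CONCLUSION

On convex quadratics, the cluster learning rate and individualized periods together give an unbounded speedup that no common period can match. Under the conditions of Corollary 2, we determined its order in terms of the cluster communication budget, the number of workers and the cluster-master divergence. When only the number of workers is limiting, the optimal speedup is $\Theta(\log m/\log\log m)$.

## A NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $p_i,\ I_i,\ \omega_i$ | weight, period and number of rounds of cluster $i$ |
| $\psi_i,\ \phi_i,\ P$ | multipliers defined in (2) |
| $q_i,\ Z_M$ | Poisson weights and their sum |
| $p_*$ | total weight of the clusters with the largest $\omega_i$ |
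| $Q(z)$ | the polynomial $P(-Lz)-1$ |
| $\Gamma,\ \mathrm i$ | Gamma function and imaginary unit |

## B PRELIMINARY OF PROOF

**Lemma 1** (Gradient Recursion). *Put $Y=\mathrm{Id}-\eta A$, $\mathbf d^t=\nabla f(\bar{\mathbf x}^t)$ and $\mathbf e_i=\nabla f_i-\nabla f$. Then*
$$\mathbf d^{t+1}=P(A)\mathbf d^t-\eta_g\sum_ip_i\big(\mathrm{Id}-\phi_i(A)\big)\mathbf e_i-\eta_g\eta_c\sum_ip_i\sum_{\tau<\omega_i}\psi_i(A)^{\omega_i-1-\tau}\mathbf v_i^{t,\tau},\tag{3}$$
*where*
$$\mathbf v_i^{t,\tau}=(\mathrm{Id}-Y^{I_i})\boldsymbol\zeta_i^{t,\tau}+\sum_{h<I_i}\eta AY^{I_i-1-h}\boldsymbol\xi_i^{t,\tau,h}.$$
*Here $\boldsymbol\zeta$ averages $\nabla F_j-\nabla f_i$ over the selected workers, and $\boldsymbol\xi$ averages their gradient noise. These vectors are martingale differences in execution order, with second moments at most $\alpha_i\epsilon_i^2/n_i$ and $\sigma^2/n_i$, respectively.*

*Proof.* A local step with noise $\boldsymbol\xi^h$ gives $\nabla F_j(\mathbf x^{h+1})=Y\nabla F_j(\mathbf x^h)-\eta A\boldsymbol\xi^h$. Hence
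$$A(\mathbf x^0-\mathbf x^{I_i})=(\mathrm{Id}-Y^{I_i})\nabla F_j(\mathbf x^0)+\sum_{h<I_i}\eta AY^{I_i-1-h}\boldsymbol\xi^h.$$
Averaging over the selected workers gives
$$\nabla f_i(\bar{\mathbf x}_i^{t,\tau+1})=\psi_i(A)\nabla f_i(\bar{\mathbf x}_i^{t,\tau})-\eta_c\mathbf v_i^{t,\tau}.$$
Unrolling from $\nabla f_i(\bar{\mathbf x}^t)=\mathbf d^t+\mathbf e_i$ and applying the master update gives (3). The moment bounds are the usual variance formulas for sample means. ∎

**Lemma 2** (Three Circles). *Let a polynomial $Q$ with nonnegative coefficients satisfy $|Q|\le2$ on $[x_0-\ell,x_0+\ell]$. For $0\le v\le V$ and $V>0$,*
$$|Q(x_0+\ell\cosh v)|\le2^{1-v/V}\,Q(|x_0|+\ell\cosh V)^{v/V}.$$

*Proof.* Hadamard's theorem states that the logarithm of the maximum modulus of a holomorphic function on concentric circles is convex in the logarithm of the radius. Apply it to $Q(x_0+\ell(\zeta+\zeta^{-1})/2)$ on $1\le|\zeta|\le e^V$, and use $|Q(z)|\le Q(|z|)$. ∎

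## C PROOF OF THEOREM 1

Put $b_k(v)=1-(1-v)^k$. If $b_k\ge0$ on $[0,v]$, then $\max_{[0,v]}b_k\ge v/2$. There are three cases to check.

- For $v\le1$, we have $b_k(v)\ge v$.
- For $1\le v\le2$, we use $b_k(1)=1$.
- For $v>2$, nonnegativity forces $k$ to be odd, and then $b_k(v)\ge v$.

Since $\eta L\le2$, it follows that the range of $\eta_cb_I(\eta a)$ on $[0,L]$ contains $[0,\eta_c\eta L/2]$. Stability gives $0\le\eta_gb_{G/I}\le2$ on this interval. A second application gives $\eta_g\eta_c\eta L/4\le2$.

If $I$ and $G/I$ are even and $\eta L=\eta_c=\eta_g=2$, then $\psi_i\in[-1,1]$, $\phi_i\in[0,1]$ and $P\in[-1,1]$. This proves (a).

The lower bound in (b) is Theorem 3 with $p_*=1$. For the upper bound, the second term of (3) vanishes because $\sum_ip_i\mathbf e_i=0$. Thus
$$\|\mathbf d^T\|^2\le2\Delta\max_{a\in[0,L]}a(1-a/L)^{2GT}\le\frac{L\Delta}{GT}.\qquad∎$$

## D PROOF OF THEOREM 2

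For $0<a<L$, put $s=-G\log(1-a/L)$, so that $s\ge Ga/L$. Define
$$g(\zeta)=1-e^{-s/\zeta},\qquad w(\zeta)=\frac{\zeta}{(\zeta+1)(\zeta+2)},\qquad N=\lambda\eta_c=\frac M6.$$
Then $\phi_i(a)=(1-\eta_cg(i))^i$ and $q_i=\lambda^iw(i)/i!$. We use these formulas for all $i\ge1$. Since $\eta_c\ge1$, we have $|\phi_i|\le\eta_c^i$.

The binomial theorem and absolute convergence give
$$\sum_{i\ge1}q_i\phi_i=\sum_{k\ge0}\frac{\lambda^k}{k!}\Sigma_k,\qquad \Sigma_k=\sum_{l\ge0}\frac{(-N)^l}{l!}\,w(k+l)\,g(k+l)^l,\tag{4}$$
where the term $k=l=0$ is zero.

### D.1 BOUNDING THE ALTERNATING SERIES

**Lemma 3.** *Uniformly in $s,N>0$, we have $|\Sigma_0|\le C$, and for $k\ge1$,*
$$\big|\Sigma_k-w(k)e^{-Ng(k)}\big|\le Cw(k)/k.$$

*Proof.* The function $g$ maps the right half-plane into the disc $|g-1|<1$, and hence into the right half-plane. It also maps the positive axis into itself. The Schwarz–Pick lemma gives
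$$|g'(\zeta)/g(\zeta)|\le1/\operatorname{Re}\zeta,\qquad|\arg g(\zeta)|\le|\arg\zeta|.\tag{5}$$
The first bound follows from $|g'|/\operatorname{Re}g\le1/\operatorname{Re}\zeta$. The second holds because hyperbolic distance to the positive axis is an increasing function of the absolute argument. Also $|w(\zeta)|\le1/|\zeta|$ in this half-plane.

*Integral representation.* Using principal powers, let $H(z)=N^zw(k+z)g(k+z)^z$. It is holomorphic for $\operatorname{Re}z>-k$. For $z=x+\mathrm iy$ with $x>0$,
$$|H(z)|\le(2N)^xe^{\pi|y|/2}\,|w(k+z)|.\tag{6}$$
The residue of $\Gamma(-z)$ at $z=l$ is $-(-1)^l/l!$. For $0<\delta<1$, shifting the contour to the right gives
$$\Sigma_k-w(k)=\frac1{2\pi\mathrm i}\int_{\delta-\mathrm i\infty}^{\delta+\mathrm i\infty}\Gamma(-z)H(z)\,dz.\tag{7}$$

To justify the shift, recall Stirling's estimate $|\Gamma(-z)|=\mathcal O(|y|^{-x-1/2}e^{-\pi|y|/2})$ as $|y|\to\infty$ in a fixed vertical strip. With (6), it shows that the vertical integrals converge absolutely and the horizontal ones vanish. On the line $x=n+\frac12$, the functional equation and $|\Gamma(\frac12+\mathrm iy)|^2=\pi/\cosh\pi y$ give
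$$|\Gamma(-z)|\le\frac{\sqrt{2\pi}\,e^{-\pi|y|/2}}{n!\,|\frac12+\mathrm iy|}.$$
The integral on that line is thus at most $C(2N)^{n+1/2}/n!$, which tends to zero.

*The case $k=0$.* Here $\Gamma(-z)w(z)=-\Gamma(1-z)/((z+1)(z+2))$. For $\delta\le\frac12$, the integrand in (7) is at most $C(2N)^\delta(1+|y|)^{-3/2}$ in modulus. Letting $\delta\to0$ gives $|\Sigma_0|\le C$.

*The case $k\ge1$.* Put $X=Ng(k)$ and
$$E(z)=\frac{w(k+z)}{w(k)}\Big(\frac{g(k+z)}{g(k)}\Big)^z.$$
The integral in (7) with $X^z$ in place of $H(z)$ equals $e^{-X}-1$. We subtract $w(k)$ times this identity from (7). Since $E(0)=1$, the difference has no pole at zero, and we may move the contour to the imaginary axis. There $|X^z|=1$, so
$$\Big|\frac{\Sigma_k}{w(k)}-e^{-X}\Big|\le\frac1{2\pi}\int_{\mathbb R}|\Gamma(\mathrm iy)|\,|E(\mathrm iy)-1|\,dy.\tag{8}$$
The identity $|\Gamma(\mathrm iy)|^2=\pi/(y\sinh\pi y)$ gives
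$$|\Gamma(\mathrm iy)|\le C(|y|^{-1}+|y|^{-1/2})e^{-\pi|y|/2}.$$

First let $|y|\le k$. On the line $\operatorname{Re}\zeta=k$ we have $|w'/w|\le3/k$ and, by (5), $|g'/g|\le1/k$. Thus $E(\mathrm iy)=e^\xi$ with $|\xi|\le(3|y|+y^2)/k$, and
$$|E(\mathrm iy)-1|\le\frac{3|y|+y^2}{k}\,e^{3+|y|}.$$
Since $\pi/2>1$, this range contributes at most $C/k$ to (8).

Now let $|y|>k$. We use (5), the bound $w(k)\ge1/(6k)$, and $\arctan v\ge\pi v/4$ for $v\in[0,1]$. These give
$$|E(\mathrm iy)|\le\frac{6k}{|y|}e^{|y|(\pi/2-\arctan(k/|y|))}\le\frac{6k}{|y|}e^{\pi|y|/2-\pi k/4}.$$
This range contributes at most $C\sqrt k\,e^{-\pi k/4}+Ce^{-\pi k/2}\le C/k$. ∎

### D.2 BOUNDING THE MASTER MULTIPLIER

**Lemma 4.** *For a sufficiently large absolute integer $\lambda$:*

*(a) If $\eta_cs\le1$, then $0\le1-\phi_i\le\eta_cs$ and $0\le P\le e^{-\eta_cs/2}$.*

*(b) If $\eta_cs\ge1$, then $|P|\le3/4$.*

*These bounds extend to $a=0$ and $a=L$ by continuity.*

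*Proof.* (a) Here $s\le1$ and $0\le\eta_cg(i)\le\eta_cs/i\le1$. Also $ig(i)\ge1-e^{-s}\ge s/2$. Hence $1-\eta_cs\le\phi_i\le e^{-\eta_cs/2}$. Averaging gives the bound on $P=\sum_ip_i\phi_i$.

(b) Let $Z=\sum_{k\ge1}q_k$. Since $M=6N$,
$$\sum_{i>M}q_i\eta_c^i\le\sum_{i>M}(eN/i)^i\le1.$$
In particular $Z_M\ge Z-1$. Rounding the cluster sizes changes $P$ by at most $M\eta_c^M/m\le M\cdot M!/m\le e^{-\lambda}$. By (4) and Lemma 3,
$$|P|\le e^{-\lambda}+\frac1{Z-1}\Big(\sum_{k\ge1}q_ke^{-Ng(k)}+C+C\sum_{k\ge1}\frac{q_k}k\Big).\tag{9}$$
Comparison with the exponential series gives
$$Z\ge\frac{e^\lambda-1-\lambda}{3\lambda},\qquad\sum_{k\ge1}\frac{q_k}k\le\frac{e^\lambda}{\lambda^2},\qquad\sum_{k>2\lambda}q_k\le4^{-\lambda}e^{2\lambda}.$$
The last two sums are $o(Z)$ as $\lambda\to\infty$.

For $k\le2\lambda$ we have $s/k\ge1/(2N)$, so $Ng(k)\ge N(1-e^{-1/(2N)})\ge1/3$. Therefore (9) is at most $e^{-1/3}+o(1)$, uniformly in $M$, $m$ and $s$. Since $e^{-1/3}<3/4$, we can fix $\lambda$ so that (b) holds and $Z_M\ge2$. ∎

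### D.3 BOUNDING THE ERROR

Lemma 4 proves stability. We also have $p_i\le2q_i/Z_M\le\lambda^i/i!$, and hence $\sum_ip_i\eta_c^i\le e^N$. Unrolling (3) splits $\mathbf d^T$ into three parts.

*Initial error.* Since $a\le Ls/G$, Lemma 4 gives
$$\|P(A)^T\mathbf d^0\|^2\le2\Delta\max_aaP(a)^{2T}\le\frac{2L\Delta}{e\eta_cGT}+2L\Delta\Big(\frac9{16}\Big)^T.$$

*Divergence.* In case (a), $1-|P|\ge\eta_cs/3$. In case (b), $1-|P|\ge1/4$ and $|1-\phi_i|\le2\eta_c^i$. In both cases $|1-\phi_i|\sum_{r<T}|P|^r\le8\eta_c^i$. This part therefore has norm at most $8e^N\epsilon$.

*Noise.* For $r\ge0$ and $0\le h<I_i$, we claim that
$$\|P(A)^r(\mathrm{Id}-Y^{I_i})\|\le\frac C{r+1},\qquad\|P(A)^r\eta AY^h\|\le\frac C{(r+1)(h+1)}.$$
In case (a), use $1-(1-\eta a)^{I_i}\le s$, $\eta a\le s/G\le s/(h+1)$ and $se^{-rs/2}\le C/(r+1)$. In case (b), use $|P|^r\le(3/4)^r$ and $v(1-v)^h\le1/(h+1)$ on $[0,1]$.

Now $\|\psi_i(A)\|\le\eta_c$, and martingale differences are orthogonal. The noise part has mean zero and second moment at most
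$$C\sum_ii\,(p_i\eta_c^i)^2\,\frac{\sigma^2+\alpha_i\epsilon_i^2}{n_i}\le CMe^{2N}\max_i\frac{\sigma^2+\alpha_i\epsilon_i^2}{n_i}.$$

Adding this to twice the squared norms of the first two parts proves the stated bound, since $N=M/6$. Finally, $T\ge4\log G$ implies $(9/16)^T\le C/(G^2T)\le C/(MGT)$. ∎

### D.4 PROOF OF COROLLARY 1

For $M\ge6\lambda$, we have
$$e^\lambda(M+2)!\le M^{2M},\qquad Me^M\le M^{2M}.\tag{10}$$
The chosen $M$ satisfies $M^{2M}\le m^{1/4}$. So the Poisson configuration exists and has $m_i\ge m^{3/4}/2$.

Under random assignment, $\mathbb E\|\mathbf e_i\|^2\le\tilde\epsilon^2/m_i$. Hence $\mathbb E\max_i\|\mathbf e_i\|^2\le2M\tilde\epsilon^2m^{-3/4}$. Every assignment allows $\epsilon_i=2\tilde\epsilon$. Apply Theorem 2 conditionally on the assignment, take expectations, and use $Me^M\le m^{1/4}$. ∎

## E PROOF OF THEOREM 3

Put $u=\eta L\le2$. By (2),
$$Q(z)=\eta_g\sum_ip_i\Big[\big(1+\eta_c((1+uz)^{I_i}-1)\big)^{\omega_i}-1\Big].$$
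This polynomial has nonnegative coefficients, and $Q(0)=0$.

For $0<z\le1$, give every worker the loss $Lzx^2/2$ and start at gap $\Delta$. This instance shows that
$$\mathcal E_T\ge2L\Delta z\,\min\{1,|1+Q(-z)|^{2T}\}.\tag{11}$$
It follows that, for $0<z_1\le1$ and $B\ge1$,
$$Q(z_1)\le B\quad\Longrightarrow\quad\mathcal E_T\ge\frac{L\Delta z_1}{4BT}.\tag{12}$$
Indeed, at $z=z_1/(2BT)$ we have $|Q(-z)|\le Q(z)\le1/(2T)$, and $(1-1/(2T))^{2T}\ge1/4$.

### E.1 TWO AUXILIARY BOUNDS

**Lemma 5.** *With $\kappa=\max\{2,\eta_cu\}$, we have $\mathcal E_T\ge L\Delta/(32\kappa GT)$.*

*Proof.* For $0\le v\le1/k$, we have $kv/2\le1-(1-v)^k\le kv$. Put $\nu=\eta_g\eta_cu$. Applying this inequality twice gives, for $0\le z\le1/(\kappa G)$,
$$\nu Gz/4\le-Q(-z)\le\nu Gz.$$
If $\nu\ge8\kappa$, use (11) at $z=1/(\kappa G)$, where $1+Q(-z)\le-1$. Otherwise use it at $z=1/(16\kappa GT)$, where $|Q(-z)|\le1/(2T)$. ∎

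**Lemma 6.** *If $0<r\le1$, $D\ge4$ and $Q(2r)\le e^D$, then $\mathcal E_T\ge cL\Delta r/(D^2T)$.*

*Proof.* Put $r_0=r/D^2$. If $|Q|>2$ somewhere on $[-r,-r_0]$, then (11) gives $\mathcal E_T\ge2L\Delta r_0$.

Otherwise apply Lemma 2 to this interval with $V=1$. Its half-length $\ell$ lies in $[r/4,r/2]$, and $|x_0|+\ell\cosh1\le2r$. The point $r_0$ corresponds to $\cosh v=1+2r_0/\ell\le1+8/D^2$, so $v\le4/D\le1$. Hence $Q(r_0)\le2e^{Dv}\le2e^4$, and (12) applies. ∎

The minimum in Theorem 3 is at least one, so we may assume from now on that
$$\mathcal E_T<L\Delta/(GT).\tag{13}$$
By (11), we then have $|1+Q(-z)|<1$ for $1/(2G)\le z\le1$. We prove one lower bound for each entry of the minimum.

### E.2 BOUND FROM THE NUMBER OF CLUSTER ROUNDS

Let $W(z)=\eta_c((1+uz)^I-1)$. For $z>0$, Bernoulli's inequality gives
$$\frac{zW'(z)}{W(z)}=\frac{Iuz}{(1+uz)(1-(1+uz)^{-I})}\le1+Iuz.$$
The polynomial $(1+W)^\omega-1$ has degree $\omega$ in $W$ and nonnegative coefficients. Therefore $zQ'(z)/Q(z)\le R+2Gz$. With $r=R/G\le1$, integration gives
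$$Q(14r)\le e^{26R}Q(2r).$$

We know that $|Q|\le2$ on $[-r,-r/2]$. Apply Lemma 2 with $x_0=-3r/4$, $\ell=r/4$, $\cosh v=11$ and $V=4.5$. Then $\beta=v/V\le3/4$ and $|x_0|+\ell\cosh V\le14r$. Thus
$$Q(2r)\le2^{1-\beta}\big(e^{26R}Q(2r)\big)^\beta,$$
which yields
$$Q(2R/G)\le2e^{78R}\le e^{80R}.\tag{14}$$
Lemma 6 with $D=80R$ gives $\mathcal E_T\ge cL\Delta/(RGT)$.

### E.3 BOUND FROM THE CLUSTER WEIGHTS

Clusters with $\omega_i=R$ have $I_i=G/R$. Keeping only their terms in (14) gives $\eta_gp_*(2\eta_cu)^R\le e^{80R}$. With $K=e^{80}p_*^{-1/R}$, this reads
$$2\eta_cu\,\eta_g^{1/R}\le K.$$
If $\eta_g\ge1$, then $\kappa\le K$, and Lemma 5 applies.

If $\eta_g<1$, take $z_1=1/(KG)$. Since $uz_1I_i\le1$, we have $(1+uz_1)^{I_i}-1\le2u/(K\omega_i)$. The quantity $(1+x/\omega)^\omega$ increases with $\omega$ for $x\ge0$. Hence
$$Q(z_1)\le\eta_g\Big(1+\frac{2\eta_cu}{KR}\Big)^R\le\Big(1+\frac1R\Big)^R\le e,$$
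and (12) applies. In both cases $\mathcal E_T\ge cL\Delta p_*^{1/R}/(GT)$.

### E.4 BOUND FROM THE CLUSTER-MASTER DIVERGENCE

If $\Lambda\ge G$, then Section E.2 suffices because $R\le G$. If $\eta_cu<8$, then Lemma 5 suffices. We therefore assume $\Lambda<G$ and $\eta_cu\ge8$. Evaluate $P$ and $\phi_i$ at $a=L/2$, and put
$$B=\eta_g\sum_ip_i|1-\phi_i|.$$
We first bound $B$ using the divergence, and then bound $Q$ using $B$.

*A biased fixed point.* Let $\chi_i=\operatorname{sign}(1-\phi_i)$ and $\bar\chi=\sum_ip_i\chi_i$. For $0\le\epsilon'\le\epsilon$, give every worker of cluster $i$ the loss
$$Lx^2/4+e_ix,\qquad e_i=\epsilon'(\chi_i-\bar\chi)/2.$$
Then $f=Lx^2/4$ and Assumption 4 holds. By (13), $0<1-P<2$. So recursion (3) has a fixed point $d$, linear in $\epsilon'$, with
$$|d|=\frac{\epsilon'\,|B-\bar\chi(1-P)|}{2(1-P)}\ge\frac{\epsilon'(B-2)}4.$$
Start at this point, whose gap is $d^2/L$. Choosing the largest $\epsilon'$ that keeps the gap at most $\Delta$ gives
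$$\mathcal E_T\ge\min\{L\Delta,\ \epsilon^2(B-2)_+^2/16\}.$$
By (13), $B\le2+4\sqrt{L\Delta/(GT\epsilon^2)}$. It follows that $2B\le4e^\Lambda\le e^{3\Lambda}$.

*Growth of $Q$.* Put $\rho_i=\eta_c(1-(1-u/2)^{I_i})$, so that $\rho_i\ge\eta_cu/2\ge4$. Then $|\phi_i|=(\rho_i-1)^{\omega_i}\ge3$, and
$$\eta_g\sum_ip_i(\rho_i/2)^{\omega_i}\le2B.$$
The inequality $1-(1-v)^I\ge Iv/(1+Iv)$ on $[0,1]$ gives $\eta_cuI_i\le2\rho_i(1+I_i)$. For $0<r\le1/16$, we obtain
$$\begin{aligned}1+\eta_c\big((1+2ur)^{I_i}-1\big)&\le1+2\eta_curI_ie^{4rI_i}\\&\le\rho_ie^{4rI_i}\big(\tfrac14+4r+4rI_i\big)\le\tfrac12\rho_ie^{12rI_i}.\end{aligned}$$
Therefore $Q(2r)\le2Be^{12rG}$. Taking $r=\Lambda/(16G)$ gives $Q(2r)\le e^{4\Lambda}$. Lemma 6 now gives $\mathcal E_T\ge cL\Delta/(\Lambda GT)$, which completes the proof of Theorem 3. ∎

### E.5 PROOF OF COROLLARY 2

*Lower bound.* Let $R'=\max_i\omega_i\le R$ and $K=\min\{R',p_*^{-1/R'}\}$. Since $p_*\ge1/m$, we have $K^K\le K^{R'}\le m$. Hence $K\le C\log m/\log\log m$, and Theorem 3 gives the claim.

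*Upper bound.* Put $M=\lfloor S/2\rfloor$. If $M<6\lambda$, then $S$ is bounded, and Theorem 1(b) with period $G$ suffices.

Otherwise $M^{2M}\le m$, so the Poisson configuration exists by (10). It has $\omega_i\le M\le R$. The first two terms of Theorem 2 are $\mathcal O(L\Delta/(SGT))$. If $\epsilon>0$, then $\Lambda\ge2M\ge12$ gives
$$e^M\epsilon^2\le\frac{L\Delta}{GT}\cdot\frac{e^{\Lambda/2}}{e^\Lambda-e}\le\frac{CL\Delta}{\Lambda GT}\le\frac{CL\Delta}{SGT}.\qquad∎$$
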